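# Undecidable fragments of real analysis: The Friedman–Seress theory and forcing between finite patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Friedman–Seress theory consists of the first-order sentences, built from the order of the reals and one function symbol, that hold for every continuous function on the real line. Its $\Sigma_1$, $\Pi_1$ and separated $\Pi_2$ levels are known to be decidable, and its $\Sigma_4$ level is known to be undecidable. We settle the levels in between. Validity is $\Pi^1_1$-complete for $\Pi_2$ sentences, and it is undecidable for separated $\Sigma_2$ sentences.

The first result has a purely dynamical form. A *pattern* is a finite linear order with a partial self-map, and $P$ *forces* $Q$ if every continuous map exhibiting $P$ exhibits $Q$. We prove that forcing is $\Pi^1_1$-complete, and that it remains undecidable for $C^k$ maps, $1\le k\le\infty$. By contrast, for continuous self-maps of a compact interval, the existential consequences of a pattern that has at least two points, all periodic, are decidable.

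**Key words:** Undecidable theories, Functions of a real variable, Combinatorial dynamics.

**MS Classification 2020:** 03B25, 03D35, 26A15, 37E15.

## Introduction

This paper determines which levels of the Friedman–Seress theory of continuous functions are decidable. Its central result can be stated without logic: no algorithm tells whether one finite configuration of orbit segments forces another.

Two lines of research, surveyed in [6], have sought analogues of Tarski's decision method for statements about arbitrary real functions. The first keeps arithmetic and allows a fixed stock of predicates, such as monotonicity and convexity on intervals. The theory $\mathit{RDF}^+$ of Buriola, Cantone, Cincotti, Omodeo and Spartà [4] belongs to this line, and that paper ends by asking where undecidability begins. The second line, due to Friedman and Seress [8, 9], gives up arithmetic and allows arbitrary conditions on the order of arguments and values.

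Friedman and Seress proved decidability for $\Sigma_1$ and $\Pi_1$ sentences. They also proved it for the $\Pi_2$ sentences that are *separated*, meaning that no argument is compared with a value. They proved undecidability for $\Sigma_4$ sentences. To our knowledge, the intermediate levels have remained unsettled. The entries in bold below complete the classification for continuous functions on $\mathbb R$.

| | $\Sigma_1$, $\Pi_1$ | $\Pi_2$ | $\Sigma_2$ and above |
|---|---|---|---|
| All sentences | decidable | **$\Pi^1_1$-complete** | **undecidable** |
| Separated sentences | decidable | decidable | **undecidable** |

The hardness of $\Pi_2$ already appears in statements like those of Sharkovskii's theorem: *every continuous map that exhibits the pattern $P$ exhibits the pattern $Q$*. When $P$ and $Q$ are periodic orbits, Baldwin's algorithm [3] decides such statements. We show that they become $\Pi^1_1$-complete when the orbit segments need not close up. Hence no sound and effective proof calculus derives all the true ones.

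The main difficulty is that forbidding patterns is a universal condition, so it cannot directly demand that any point exist. We let the function produce the required points by iteration. Consider pairs with $x<y<f(x)<f(y)$. A universal condition can require that $f\circ f$ carry each such pair to another one, and the nesting of the resulting pairs can record a computation. Continuity at their limit can also require that a given state recur infinitely often. In the separated case iteration is unavailable, and we use the heights of successive local maxima instead.

Throughout, $f^j$ is the $j$-th iterate of $f$, and $C^k$ is the class of $k$ times continuously differentiable functions $\mathbb R\to\mathbb R$. Open intervals are written $]a,b[$. Completeness refers to many-one reductions.

---

Sec. 1 presents the language, with examples. Sec. 2 describes the reductions, and Sec. 3 proves them correct and states the main theorems. Sec. 4 gives a decision algorithm for periodic hypotheses. Sec. 5 discusses related work.

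## 1 The Friedman–Seress Theory

### 1.1 Syntax and semantics

The language has variables for real numbers, the relators $<$ and $=$, and one unary function symbol $f$. A prenex formula is $\Sigma_k$ (resp. $\Pi_k$) if its prefix has $k$ alternating, possibly empty, blocks of quantifiers, the first being existential (resp. universal). We allow nested terms such as $f(f(x))$. They can be removed by adding variables to the innermost block.

**Definition 1.1.** A sentence is *valid over* a class $\mathcal F$ of functions if it holds in $(\mathbb R,<,f)$ for every $f\in\mathcal F$.

It is *separated* if its variables split into domain and range variables so that $f$ is applied only to domain variables, and domain variables are compared only with one another.

**Definition 1.2.** A *pattern* is a finite linear order $P$ with a partial map $\tau$ from $P$ to $P$. A *copy* of $P$ for $f$ is a strictly increasing map $e\colon P\to\mathbb R$ such that $f(e(p))=e(\tau(p))$ whenever $\tau(p)$ is defined. If a copy exists, $f$ *exhibits* $P$.

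We say that $P$ *forces* $Q$ over $\mathcal F$ if every $f\in\mathcal F$ that exhibits $P$ exhibits $Q$.

Exhibiting $P$ is expressed by a $\Sigma_1$ sentence $\mathrm{Ex}(P)$. Thus forcing is expressed by $\mathrm{Ex}(P)\to\mathrm{Ex}(Q)$, which has both a $\Pi_2$ and a $\Sigma_2$ form.

**Lemma 1.1.** *From a $\Sigma_1$ sentence one can compute patterns $B_1,\dots,B_l$ such that a function satisfies the sentence if and only if it exhibits some $B_i$.*

*Proof.* Under a satisfying assignment, the values of the subterms form a pattern with at most as many points as there are subterms. List all patterns within this bound that admit an assignment making every subterm defined and the matrix true. ∎

### 1.2 Expressing classical results

**Example 1.1.** The intermediate value theorem gives the valid separated $\Pi_2$ sentence
$$\forall a,b,v\ \exists x\ \big(a<b\wedge f(a)<v<f(b)\ \to\ a<x<b\wedge f(x)=v\big).$$

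**Example 1.2.** A continuous function that takes some value twice has a local extremum. This step in the proof of Rolle's theorem is a separated $\Sigma_2$ sentence.

**Example 1.3.** Li and Yorke [10] showed that a point with $f^3(a)\le a<f(a)<f^2(a)$ yields periodic points of every period. For each period, this is an implication between $\Sigma_1$ sentences. When $f^3(a)<a$, the hypothesis is a pattern whose map is partial.

## 2 The Reductions

### 2.1 Counter machines

A *machine* $M$ has states $0,1,\dots,K$, some of them *accepting*, and two counters ranging over $\mathbb N$. It has finitely many instructions
$$(q,b_1,b_2;\ q',d_1,d_2),\qquad b_i\in\{\mathrm{zero},\mathrm{pos}\},\quad d_i\in\{-1,0,1\},$$
where $q$ is not accepting, and $d_i\ge0$ if $b_i=\mathrm{zero}$. Such an instruction applies in state $q$ when counter $i$ is zero or positive according to $b_i$, for $i=1,2$. It adds $d_i$ to counter $i$ and moves to state $q'$. Several instructions may apply at once.

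Runs start in state $0$ with both counters zero. We assume that $0$ is not accepting and that its only instruction is $(0,\mathrm{zero},\mathrm{zero};1,0,0)$.

A run is *accepting* if it ends in an accepting state. It is *recurrent* if it visits state $1$ infinitely often. We say that $M$ *accepts* if it has an accepting run, and *rejects* if it has neither an accepting nor an infinite run. We use two known facts.

- **(F1)** No decidable set contains all machines that accept and no machine that rejects. This follows from Minsky's simulation of Turing machines [12], applied to a recursively inseparable pair of r.e. sets.
- **(F2)** For machines without accepting states, the existence of a recurrent run is $\Sigma^1_1$-hard (Alur and Henzinger [2]).

### 2.2 The transformations

We describe four effective transformations:
$$M\leadsto\Theta_M\leadsto\Upsilon_M\leadsto(P_M,Q_M),\qquad \Theta_M\leadsto\Psi_M .$$

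**Step 1. $M\leadsto\Theta_M$ (runs as orderings).**

A *frame* is a set $A$ with a strict partial order $\prec$ and a map $s\colon A\to A$. Write $u^{[j]}$ for $s^{5j}u$.

One instant of a run will occupy five elements $u,su,\dots,s^4u$. The first is a tick on a ruler. The other four are pointers, each lying between two consecutive ticks. At time $n$, the first three lie beyond tick $n$ by the two counter values and by the state number. The position of the fourth counts the visits to state $1$. Define
$$\begin{aligned}
\mathrm{Tick}(u)&:\equiv\ u\prec u^{[1]}\wedge\textstyle\bigwedge_{i=1}^3\big(u\prec s^iu\ \wedge\ s^4u\prec s^iu\big),\\
\mathrm{Pt}_i(u,v)&:\equiv\ \mathrm{Tick}(v)\ \wedge\ v\prec s^iu\prec v^{[1]}\prec v^{[2]},\\
\mathrm{Conf}_q(u,v_1,v_2,w)&:\equiv\ \mathrm{Tick}(u)\wedge \mathrm{Pt}_1(u,v_1)\wedge \mathrm{Pt}_2(u,v_2)\wedge \mathrm{Pt}_3(u,u^{[q]})\wedge \mathrm{Pt}_4(u,w),\\
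\mathrm{Start}(u)&:\equiv\ \mathrm{Conf}_0(u,u,u,u).
\end{aligned}$$
Let $T_{\rm pos}(u,v)$ be $u\prec v$, and let $T_{\rm zero}(u,v)$ be its negation. Put $\varepsilon_1=1$, and $\varepsilon_q=0$ for $q\ne1$.

The sentence $\Theta_M$ is the universal closure of the conjunction, over all non-accepting $q$, of
$$\mathrm{Conf}_q(u,v_1,v_2,w)\to\bigvee\Big(T_{b_1}(u,v_1)\wedge T_{b_2}(u,v_2)\wedge \mathrm{Conf}_{q'}\big(u^{[1]},v_1^{[1+d_1]},v_2^{[1+d_2]},w^{[\varepsilon_q]}\big)\Big).$$
The disjunction ranges over the instructions $(q,b_1,b_2;q',d_1,d_2)$ for state $q$. Equality does not occur in $\Theta_M$.

**Step 2. $\Theta_M\leadsto\Upsilon_M$ (crossings).**

A *crossing* of $f$ is a pair $(x,y)$ with $x<y<f(x)<f(y)$. Put
$$(x,y)\prec(x',y')\ :\equiv\ y<x'\wedge f(y')<f(x),\qquad s(x,y):=\big(f^2(x),f^2(y)\big).$$
For every $f$, the relation $\prec$ is a strict partial order on the crossings.

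The $\Pi_1$ sentence $\Upsilon_M$ says that $s$ maps crossings to crossings, and that $\Theta_M$ holds when its variables range over crossings.

We also define a pattern $P_0$, independent of $M$. Its points are $x_t,y_t,X_t,Y_t$ for $0\le t\le10$. Its map is given by the two orbit segments
$$x_0\mapsto X_0\mapsto x_1\mapsto\dots\mapsto X_{10},\qquad y_0\mapsto Y_0\mapsto y_1\mapsto\dots\mapsto Y_{10}.$$
In its order, the pairs $x_t<y_t$ come first, with $t$ running through the list
$$0,\ 9,\ 4,\ 3,\ 2,\ 1,\ 5,\ 7,\ 6,\ 10,\ 8.\tag{1}$$
The pairs $X_t<Y_t$ follow, with $t$ running through (1) backwards.

**Step 3. $\Upsilon_M\leadsto(P_M,Q_M)$ (a single conclusion).**

A *block* is a pattern with at least two points whose least and greatest points, its *ends*, have no image. Adding two new ends to a pattern $B$ gives a block $\widehat B$. Let $E^-$ (resp. $E^+$) be the three-point block whose middle point is mapped to the left (resp. right) end.

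Apply Lemma 1.1 to $\neg\Upsilon_M$, obtaining $B_1,\dots,B_l$. Let $Q_1,\dots,Q_m$ be the list $\widehat B_1,\dots,\widehat B_l,E^-,E^+$. Form a block $U$ by placing the inner points of $Q_1,\dots,Q_m$ side by side between a common left end and a common right end. Each $Q_i$ then embeds in $U$, ends going to ends.

Given blocks $A_1,\dots,A_r$ and a number $N$, build the pattern $\mathrm{Row}_N(A_1,\dots,A_r)$ as follows.

a) Concatenate the blocks, identifying the right end of each with the left end of the next. The ends $z_0<\dots<z_r$ are called *posts*.

b) Append a fixed point $c$, called the *anchor*.

c) Append further points whose images, from left to right, spell the word
$$c^N\,W_r\,W_{r-1}\cdots W_1\,z_0^4,\qquad\text{where } W_j=z_j^4\,z_{j-1}\,z_j .\tag{2}$$
Here exponents denote repetition.

Put
$$P_M:=\mathrm{Row}_N(\underbrace{U,\dots,U}_{m-1},\widehat P_0,\underbrace{U,\dots,U}_{m-1}),\qquad Q_M:=\mathrm{Row}_N(Q_1,\dots,Q_m),$$
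where $N=2k+5$ and $k$ is the number of points of $P_M$ below its anchor.

**Step 4. $\Theta_M\leadsto\Psi_M$ (peaks).**

Let $\mathrm{Peak}(p)$ be the $\Sigma_2$ formula
$$\exists a,b\ \forall t\ \big(a<p<b\ \wedge\ (a<t<b\to f(t)\le f(p))\big).$$
Define $\mathrm{Pit}(p)$ in the same way, with $f(t)\ge f(p)$. Let $\mathrm{Clear}(p,q)$ be the $\Pi_1$ formula
$$\forall x,y,z\ \neg\big(p\le x<y<z\le q\ \wedge\ f(x)<f(y)\ \wedge\ f(z)<f(y)\big).$$
We allow $p=-\infty$ and $q=+\infty$, dropping the corresponding bound. Further, put
$$\mathrm{Next}(p,q):\equiv \mathrm{Peak}(q)\wedge\big[(p<q\wedge \mathrm{Clear}(p,q))\vee(p=q\wedge \mathrm{Clear}(p,+\infty))\big].$$

Consider the universal closures of the following conditions.

- **(S1)** $x<y\to\exists t\,(x<t<y\wedge f(t)\ne f(x))$.
- **(S2)** $\neg\mathrm{Clear}(-\infty,+\infty)$.
- **(S3)** $\mathrm{Pit}(p)\wedge\mathrm{Pit}(q)\to f(p)=f(q)$.
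- **(S4)** $\mathrm{Pit}(p)\to\exists t\,(t<p\wedge f(t)<f(p))$.
- **(S5)** $\mathrm{Peak}(p)\wedge\mathrm{Peak}(q)\wedge p<q\to\exists t\,(p\le t\le q\wedge f(w)\le f(t))$.

The peaks will form a frame in which $p\prec q$ means $f(p)<f(q)$, and $s$ consists of two $\mathrm{Next}$ steps. Accordingly, we translate a universal frame sentence $\forall \bar u\,\theta$, whose terms have depth at most $d$, into the universal closure of
$$\bigwedge_i\Big(\mathrm{Peak}(u_{i,0})\wedge\bigwedge_{j<2d}\mathrm{Next}(u_{i,j},u_{i,j+1})\Big)\to\theta^*.\tag{3}$$
Here $\theta^*$ results from $\theta$ by replacing each atom $s^ju_i\prec s^{j'}u_{i'}$ with $f(u_{i,2j})<f(u_{i',2j'})$.

- **(S6)** is the translation of $\Theta_M$.
- **(S7)** is the translation of $\forall u_1\,\mathrm{Start}(u_1)$, with $\mathrm{Clear}(-\infty,u_{1,0})$ added to the antecedent.

Let $\Psi_M$ be the conjunction of (S1)–(S7). Condition (S2) is $\Sigma_1$. In the others, the antecedent is at most $\Sigma_2$ and the consequent at most $\Sigma_1$. Hence $\Psi_M$ has a $\Pi_2$ form. Each of its atoms compares either two variables or two terms of the form $f(x)$. Therefore $\neg\Psi_M$ has a separated $\Sigma_2$ form.

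### 2.3 The reduction at work

Let $M$ have no accepting state, and let its only instruction besides the initial one be $(1,\mathrm{zero},\mathrm{zero};1,0,0)$. Consider the sentence
$$\mathrm{Ex}(P_0)\to\neg\Upsilon_M .$$

In a counterexample $f$, the copy of $P_0$ supplies a crossing $r$ that satisfies $\mathrm{Start}$. Repeated use of $\Theta_M$ gives an infinite chain $r\prec r^{[1]}\prec r^{[2]}\prec\cdots$. The function rises within each of these crossings and falls between consecutive ones. So the sentence holds for every function with finitely many monotone pieces.

On the other hand, the run of $M$ is recurrent, and Sec. 3 turns it into a continuous counterexample. Thus piecewise monotone functions do not suffice for testing $\Pi_2$ sentences.

## 3 Correctness of the Reductions

Each reduction needs two arguments: one extracts a run from an arbitrary model, and the other builds a model from a run.

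### 3.1 Mathematical tools

For a run, let $q_n$ be the state and $c_1(n),c_2(n)$ the counters at time $n$. Put $c_3(n)=q_n$. Let $\nu(n)$ be the number of times $j<n$ with $q_j=1$.

**Lemma 3.1.** *Suppose a frame satisfies $\Theta_M$ and $\mathrm{Start}(r_0)$, and put $r_n=r_0^{[n]}$. Then $M$ has an accepting or infinite run such that, at each of its times $n$,*
$$\mathrm{Conf}_{q_n}\big(r_n,\ r_{n+c_1(n)},\ r_{n+c_2(n)},\ r_{\nu(n)}\big).\tag{4}$$

*Proof.* For $n=0$, (4) is $\mathrm{Start}(r_0)$. Suppose the run has been built up to time $n$ and $q_n$ is not accepting.

Fix $i\in\{1,2\}$. The numbers $j=t+c_i(t)$, for $t\le n$, start at $0$ and grow by $0$, $1$ or $2$ at each step. For each of them, $\mathrm{Pt}_i$ gives $r_j\prec r_{j+1}\prec r_{j+2}$. Hence $r_0\prec r_1\prec\dots\prec r_{n+c_i(n)}$. It follows that $r_n\prec r_{n+c_i(n)}$ holds exactly when $c_i(n)>0$.

Apply $\Theta_M$ to (4). By what we just showed, a true disjunct names an applicable instruction. Its last conjunct is (4) at time $n+1$. ∎

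Call a linearly ordered frame *standard* if it has one of the following two forms.

- *Finite:* $A=\{0,\dots,T\}$ with $T\ge10$, and $s(t)=\min(t+1,T)$.
- *Infinite:* $A=\mathbb N$, $s(t)=t+1$, and $\prec$ has order type $\omega$.

In both cases we also require that $\prec$ order $0,\dots,10$ as in (1). By inspection, eleven elements $u,su,\dots,s^{10}u$ of any frame that are ordered as in (1) satisfy $\mathrm{Start}(u)$.

**Lemma 3.2.** *If $M$ accepts, then $\Theta_M$ holds in a finite standard frame. If $M$ has a recurrent run, then $\Theta_M$ holds in an infinite standard frame.*

*Proof.* For an accepting run ending at time $n_0$, choose $L\ge n+c_i(n)+2$ for all $n\le n_0$ and $i\le3$, and let $T=5L$. For $n>n_0$, put $c_i(n)=L$ and $\nu(n)=0$.

In both cases, define $h\colon A\to\mathbb R$ by
$$h(t)=\begin{cases}n&\text{if }t=5n,\\[2pt] n+c_i(n)+\frac12+\frac1{t+2}&\text{if }t=5n+i,\ 1\le i\le3,\\[2pt] \nu(n)+\frac1{t+2}&\text{if }t=5n+4.\end{cases}$$
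Comparing fractional parts shows that $h$ is injective. Let $t\prec t'$ mean $h(t)<h(t')$. For a recurrent run $h(t)\to\infty$, so the order type is $\omega$. The first two configurations are the same in every run, and they give the order (1).

We claim that $\mathrm{Tick}(t)$ holds exactly for the multiples of $5$, other than $T$ in the finite case.

- It holds for these elements because $\nu(n)\le n$. It fails for $T$ because $s(T)=T$.
- It fails for $t=5n+i$ with $1\le i\le3$, because $s^{4-i}t\prec t$.
- It fails for $t=5n+4$, because $st\prec s^4t$ or $st=s^4t$.

Consequently, $\mathrm{Conf}_q(u,v_1,v_2,w)$ holds exactly when, for some time $n$ of the run,
$$u=5n,\qquad q=q_n,\qquad v_i=5(n+c_i(n)),\qquad w=5\nu(n).$$
In the finite case, the indices $n>n_0$ are excluded because $h(5n+1)>L$. The instruction executed at time $n$ now supplies the disjunct required by $\Theta_M$. ∎

We next represent standard frames by crossings. For intervals, $I<J$ means that $I$ lies entirely to the left of $J$.

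**Definition 3.1.** A continuous $g\colon\mathbb R\to\mathbb R$ *realizes* a standard frame $A$ if there are a point $\zeta$ and nondegenerate compact intervals $I_t\subset\,]{-\infty},\zeta[$, for $t\in A$, with images $J_t=g(I_t)\subset\,]\zeta,+\infty[$, such that:

- **(R1)** $t\prec t'$ implies $I_t<I_{t'}$ and $J_{t'}<J_t$;
- **(R2)** $g$ is strictly increasing on each $I_t$ and each $J_t$, and $g(J_t)\subseteq I_{s(t)}$;
- **(R3)** $g$ is non-increasing near every point of $]{-\infty},\zeta[$ outside $\bigcup_t I_t$;
- **(R4)** $g(x)\le x$ for $x\ge\zeta$.

**Lemma 3.3.** *If $g$ realizes a standard frame satisfying $\Theta_M$, then $g$ satisfies $\Upsilon_M$ and has a copy of $P_0$ inside $\bigcup_t(I_t\cup J_t)$.*

*Proof.* By (R1) and (R2), iterating two points of $I_0$ gives the copy of $P_0$.

Let $x<y<\zeta$ and $g(x)<v<g(y)$. Let $p$ be the first point of $[x,y]$ with $g(p)=v$. Since $g<v$ on $[x,p[$, condition (R3) puts $p$ in some $I_t$. So the intervals $J_t$ cover $]g(x),g(y)[$. They form a finite or infinite descending sequence, with a gap between consecutive members. Therefore
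$$x<y<\zeta\ \text{ and }\ g(x)<g(y)\quad\Longrightarrow\quad g(x),g(y)\text{ lie in the same }J_t.\tag{5}$$

By (R4), every crossing $a=(x,y)$ has $y<\zeta$. Let $\rho(a)$ be the index $t$ given by (5). By (R2), $g^2(x)<g^2(y)$ are points of $I_{s(t)}$. Hence $s(a)$ is a crossing, and $\rho(s(a))=s(\rho(a))$.

Let $a'=(x',y')$ be a crossing with $\rho(a')=t'$. We show that $a\prec a'$ if and only if $t\prec t'$.

Suppose $t\prec t'$. Then $g(x')<g(y')<g(x)<g(y)$. Thus $x'\ne y$, and $x'<y$ would contradict (5). So $y<x'$, and $a\prec a'$.

Conversely, suppose $a\prec a'$. The inequality $g(y')<g(x)$ excludes $t'\prec t$. If $t=t'$, the argument for (5) gives points $p\in[x,y]$ and $p'\in[x',y']$, both in $I_t$, with $g(p')<g(y')<g(x)<g(p)$. Since $p<p'$, this contradicts (R2). So $t\prec t'$.

Hence a tuple of crossings and its image under $\rho$ satisfy the same quantifier-free frame formulas without equality. In particular, $\Theta_M$ holds for the crossings. ∎

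Fix a $C^\infty$ increasing bijection of $[0,1]$ all of whose derivatives vanish at both ends. To *join* two prescribed values of a function means to interpolate by an affinely rescaled copy of this bijection. The resulting piece is constant if the two values agree, and strictly monotone otherwise.

**Lemma 3.4.** *Let $A$ be a standard frame.*

a) *$A$ has a realization $g\colon\mathbb R\to\,]{-1},1[$ that is constant on each of the half-lines $|x|\ge1$ and satisfies $x\,g(x)<0$ for $x\ne0$. All its intervals $I_t,J_t$ lie in $]{-1},1[$. If $A$ is finite, $g$ can be taken $C^\infty$.*

b) *If $A$ is finite, it is also realized by a polynomial with rational coefficients.*

*Proof.* a) If $t$ has exactly $j$ predecessors under $\prec$, put
$$J_t=\Big[\frac1{2j+3},\frac1{2j+2}\Big],\qquad I_t=-J_t .$$
Set $\zeta=0$ and $g(0)=0$. Set $g=\frac34$ on $]{-\infty},-1]$ and $g=-\frac34$ on $[1,+\infty[$. Map the ends of $I_t$, in increasing order, to the ends of $J_t$. Map the ends of $J_t$, in increasing order, to the ends of the middle third of $I_{s(t)}$. Join consecutive prescribed values.

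Conditions (R1)–(R4) and the sign condition hold by construction. In the finite case $g$ is $C^\infty$. In the infinite case, both $J_t$ and $I_{t+1}$ tend to $0$ as $t\to\infty$, so $g$ is continuous at $0$.

b) Choose a $C^\infty$ function $\gamma$ that agrees with $g$ at $0$, at $\pm1$ and at the ends of all $I_t$ and $J_t$, and such that:

- $\gamma'>0$ on each $J_t$ and in the interior of each $I_t$;
- $\gamma'<0$ on $]{-\infty},0]\setminus\bigcup_t I_t$ and on $[1,+\infty[$;
- $\gamma''\ne0$ at the ends of each $I_t$, and $\gamma<0$ on $]0,+\infty[$.

Consider a smooth function that is sufficiently $C^2$-close to $\gamma$ on $[-\frac32,\frac32]$ and decreasing on both half-lines $|x|\ge1$. It has a unique fixed point $\zeta$, near $0$. In $[-1,\zeta]$ it has one nondegenerate critical point near each end of each $I_t$, and no others. These points delimit intervals satisfying (R1)–(R4), the inclusion in (R2) being preserved because we used middle thirds.

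Now take a rational polynomial $p$ that is $C^2$-close to $\gamma$ on $[-3,3]$, and consider $p(x)-(x/2)^{2j+1}$. As $j\to\infty$, the subtracted term tends to $0$ in $C^2$ on $[-\frac32,\frac32]$. For $1\le|x|\le3$, the derivative of the difference is at most $p'(x)<0$. For $|x|\ge3$, it is negative once $j$ is large. So this polynomial realizes $A$ for large $j$. ∎

**Lemma 3.5.** *Let $f$ be continuous and satisfy (S1)–(S5). Then its peaks form a nonempty, finite or infinite, sequence $p_0<p_1<\cdots$. Moreover, $\mathrm{Clear}(p,q)$ holds exactly when $]p,q[$ contains no peak.*

*Proof.* By (S1), $f$ is constant on no interval. So a peak has strictly lower points arbitrarily near it on both sides, and a peak in $]p,q[$ violates $\mathrm{Clear}(p,q)$. Conversely, if $x<y<z$ violate $\mathrm{Clear}(p,q)$, the maximum of $f$ on $[x,z]$ is attained at a peak in $]p,q[$. This proves the second claim. By (S2), a peak exists.

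Suppose there are at least two peaks. For any peaks $p<q$, the minimum of $f$ on $[p,q]$ is attained in the interior, at a pit. By (S3), all pits have the same value $\mu$.

By (S4), there are a pit $z$ and a point $a<z$ with $f(a)<\mu$. No pit $z'$ lies to the left of $a$, since the minimum on $[z',z]$ would then be a pit of value below $\mu$. So at most one peak lies to the left of $a$.

By (S5), $f$ has a global maximum $H$, attained in $[p,q]$ for any two peaks $p<q$. We have $H>\mu$, and $f$ takes both values $H$ and $\mu$ on every such interval. By uniform continuity, a bounded interval contains only finitely many peaks. ∎

### 3.2 Correctness

**Proposition 3.1.** *Let $f\colon\mathbb R\to\mathbb R$ exhibit $P_0$ and satisfy $\Upsilon_M$. Then $M$ does not reject. If moreover $f$ is continuous and $M$ has no accepting state, then $M$ has a recurrent run.*

*Proof.* The crossings of $f$ form a frame satisfying $\Theta_M$. A copy of $P_0$ gives crossings $r_0,sr_0,\dots,s^{10}r_0$ ordered as in (1), so $\mathrm{Start}(r_0)$ holds. Lemma 3.1 proves the first claim.

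Under the further hypotheses, the run obtained is infinite. Write $x(a)$ for the first coordinate of a crossing $a$. If $a\prec b$, then $x(a)<x(b)<f(x(a))$. Hence $x(r_n)$ increases strictly to a finite limit $\xi$.

By (4), $r_{n+c_1(n)}\prec sr_n\prec r_{n+c_1(n)+1}$. So $f^2(x(r_n))\to\xi$, and continuity gives $f^2(\xi)=\xi$. Using continuity again,
$$x(s^4r_n)=f^8(x(r_n))\longrightarrow\xi .$$
But (4) also gives $x(s^4r_n)<x(r_{\nu(n)+1})<\xi$. Therefore $\nu$ is unbounded, and the run is recurrent. ∎

**Theorem 3.1.** *Consider the sentences $\mathrm{Ex}(P_0)\to\psi$, where $\psi$ ranges over the $\Sigma_1$ sentences.*

a) *Their validity is undecidable over every class of functions $\mathbb R\to\mathbb R$ that contains the polynomials with rational coefficients.*

b) *Their validity over $C^0$ is $\Pi^1_1$-complete. So is the validity over $C^0$ of arbitrary $\Pi_2$ sentences.*

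*Proof.* Let $\varphi_M$ be $\mathrm{Ex}(P_0)\to\neg\Upsilon_M$.

a) If $M$ rejects, then $\varphi_M$ holds for every function, by Proposition 3.1. If $M$ accepts, then $\varphi_M$ fails for a rational polynomial, by Lemmas 3.2–3.4. Now apply (F1).

b) Let $M$ have no accepting state. By the same results, $\varphi_M$ fails for some continuous function if and only if $M$ has a recurrent run. So (F2) gives hardness.

For the upper bound, code a continuous $f$ by a sequence of rational polynomials converging to it locally uniformly at a prescribed rate. The codes form an arithmetical set. Put the matrix of a sentence $\forall\bar x\,\exists\bar y\,\theta$ in disjunctive form, using equations and strict inequalities only.

A disjunct has a solution $\bar y$ if and only if, for some $n\ge1$, it has one with all $|y_i|\le n$ and all inequalities holding with margin at least $1/n$. For fixed $n$, compactness makes this a $\Pi^0_1$ condition on codes for $f$ and $\bar x$. Thus $\exists\bar y\,\theta$ is arithmetical in these codes, and validity is $\Pi^1_1$. ∎

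**Theorem 3.2.** *The relation "$P$ forces $Q$" between patterns is $\Pi^1_1$-complete over $C^0$. It is undecidable over every class $\mathcal F$ with $C^\infty\subseteq\mathcal F\subseteq C^0$.*

*Proof.* We relate the pair $(P_M,Q_M)$ to $\Upsilon_M$ in both directions.

*Soundness.* Let $f$ be continuous, exhibit $P_M$, and not exhibit $Q_M$. Identify $P_M$ with a copy of it. Let $a=z_{m-1}$ and $b=z_m$ be the ends of its middle block.

Suppose some $Q_i$ had a copy with ends $a,b$. Use $z_{m-i},\dots,z_{2m-i}$ as posts. The $i$-th of the resulting intervals is $[a,b]$, which carries $Q_i$. Each of the others carries $U$, and hence the required $Q_j$. The word (2) for these posts is a subsequence of the word of $P_M$. So $f$ would exhibit $Q_M$, a contradiction.

In particular, neither $E^-$ nor $E^+$ has a copy with ends $a,b$. The interval $f(]a,b[)$ therefore omits $a$ and $b$. It meets $]a,b[$, because $]a,b[$ contains a copy of $P_0$. Hence $f$ maps $]a,b[$ into itself.

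Conjugate this restriction by an increasing homeomorphism $]a,b[\,\to\mathbb R$. The result is a continuous function that exhibits $P_0$ and none of $B_1,\dots,B_l$. It satisfies $\Upsilon_M$, so Proposition 3.1 applies to it.

*Completeness.* Let a standard frame satisfy $\Theta_M$, and let $g$ be its realization from Lemma 3.4a. We construct a function $f$ that exhibits $P_M$ but not $Q_M$.

Place the points of $P_M$ on the line, in order, so that $z_{m-1}=-1$, $z_m=1$, and the points between these two form a copy of $P_0$ for $g$. Define $f$ as follows.

- On $[-1,1]$, let $f=g$.
- At every other placed point $p$, let $f(p)=\tau(p)$ if this is defined, and $f(p)=c$ otherwise.
- Outside $]{-1},1[$, join the values at consecutive placed points, with one exception. Where this would give a constant piece inside $[z_0,c]$, use two strictly monotone joins through a different value at the midpoint.
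- Let $f$ be constant before the first placed point and after the last. The first constant is $f(z_0)=c$, since $m\ge2$.

Then $f$ is continuous and exhibits $P_M$. It is $C^\infty$ if $g$ is.

On $[c,+\infty[$, the function descends from $c$ to $z_0$. It pauses at $c$ and at each post, and it traverses each $[z_{j-1},z_j]$ three times: down, up and down. Therefore:

- **(T1)** every value other than $c$ and the posts is taken at most three times on $[c,+\infty[$;
- **(T2)** if $c\le u<v$ and $f(u)<f(v)$, then $f(u)$ and $f(v)$ lie in the same $[z_{j-1},z_j]$.

Let $y\ne c$ be a fixed point of $f$. It is not a post, since no post is fixed. We count its preimages.

- There are none to the left of $z_0$.
- There are at most three in $[c,+\infty[$, by (T1).
- There is at most one in $[-1,1]$. Indeed, $g$ takes its values in $]{-1},1[$, its only fixed point is $0$, and $g^{-1}(0)=\{0\}$.
- The rest of $[z_0,c]$ is covered by at most $k$ closed intervals between consecutive placed points, each containing at most two preimages.

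So $y$ has at most $2k+4<N$ preimages.

Suppose that $f$ had a copy of $Q_M$. Its anchor is a fixed point with at least $N$ preimages, so it is $c$. Each post of the copy lies below $c$ and has four preimages to the right of $c$. By (T1), it is a post of $P_M$. The letters $z_{j-1}z_j$ in (2), together with (T2), show that consecutive posts of the copy are consecutive posts of $P_M$.

Thus the $m$ blocks of the copy occupy $m$ consecutive intervals among the $2m-1$ intervals between posts. One of these is the middle one, $[-1,1]$. So some $Q_i$ has a copy for $g$ with ends $\pm1$. This is impossible for $E^\pm$, because $g$ omits the values $\pm1$. It is impossible for each $\widehat B_j$, because $g$ satisfies $\Upsilon_M$ by Lemma 3.3.

*Conclusion.* If $M$ rejects, then $P_M$ forces $Q_M$ over $C^0$. If $M$ accepts, Lemma 3.2 and the construction above give a $C^\infty$ counterexample. So (F1) yields undecidability.

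If $M$ has no accepting state, then $P_M$ forces $Q_M$ over $C^0$ exactly when $M$ has no recurrent run. So (F2) yields $\Pi^1_1$-hardness. Theorem 3.1b gives the upper bound. ∎

**Remark 3.1.** Theorem 3.2 also holds for self-maps of $[0,1]$. The soundness argument and the upper bound are unchanged. The counterexample $f$ is bounded, so it maps a large compact interval, containing all placed points, into itself.

**Theorem 3.3.** *The validity of separated $\Sigma_2$ sentences is undecidable over every class $\mathcal F\subseteq C^0$ that contains the real polynomials.*

*Proof.* Let a continuous $f$ satisfy $\Psi_M$. By Lemma 3.5, $\mathrm{Next}$ defines a total function on the peaks. It sends each peak to the following one, and the last peak, if there is one, to itself. So the peaks form a frame as described in Step 4. By (S6) this frame satisfies $\Theta_M$, and by (S7) it satisfies $\mathrm{Start}(p_0)$. By Lemma 3.1, $M$ does not reject.

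Conversely, let $M$ accept. Take the frame $\{0,\dots,T\}$ and the heights $h\ge0$ from the proof of Lemma 3.2, and choose $H>\max h$.

We use a theorem of Davis [7]: every finite sequence of reals that alternately falls and rises is the sequence of critical values, from left to right, of a real polynomial whose critical points are all real and simple. Let $f$ be such a polynomial for the sequence
$$h(0),\ -1,\ H,\ -1,\ h(1),\ -1,\ H,\ -1,\ \dots,\ H,\ -1,\ h(T).$$

The polynomial $f$ tends to $-\infty$ at both ends, and all its pits have value $-1$. Its peaks $p_0,\dots,p_{2T}$ satisfy $f(p_{2t})=h(t)$ and $f(p_{2t+1})=H$. Hence (S1)–(S5) hold.

The peaks of even index form an isomorphic copy of the given frame, so (S7) holds. The peaks of odd index are $\prec$-maximal, so they do not satisfy $\mathrm{Tick}$. Every antecedent of $\Theta_M$ requires all four variables to satisfy $\mathrm{Tick}$, so (S6) holds as well.

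Thus $\neg\Psi_M$ is valid over $\mathcal F$ when $M$ rejects, and is not valid when $M$ accepts. Apply (F1). ∎

Theorems 3.1 and 3.3, together with the decidability results of Friedman and Seress recalled in the Introduction, give the classification.

**Theorem 3.4.** *Over $C^0$, among the classes $\Sigma_k$ and $\Pi_k$ with $k\ge1$, validity is decidable exactly for $\Sigma_1$ and $\Pi_1$. For separated sentences, it is decidable exactly for $\Sigma_1$, $\Pi_1$ and $\Pi_2$.*

## 4 A Decision Algorithm for Periodic Hypotheses

The hypotheses used above contain orbit segments that do not close up. On a compact interval, undecidability disappears when the hypothesis consists of periodic orbits, whatever the existential conclusion.

We use the standard *loop lemma* [1]. Let $f$ be continuous, and let $K_0,\dots,K_l=K_0$ be compact intervals with $f(K_j)\supseteq K_{j+1}$. Then some $x$ satisfies $f^l(x)=x$ and $f^j(x)\in K_j$ for all $j\le l$.

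**Theorem 4.1.** *Given a permutation $\pi$ of $\{1,\dots,n\}$, $n\ge2$, and a $\Sigma_1$ formula $\psi(x_1,\dots,x_n)$, one can decide whether*
$$\forall\bar x\ \Big(x_1<\dots<x_n\ \wedge\ \bigwedge_i f(x_i)=x_{\pi(i)}\ \to\ \psi(\bar x)\Big)$$
*holds in $([0,1],<,f)$ for every continuous $f\colon[0,1]\to[0,1]$.*

*Proof.* Let $Z=\{1,\dots,n\}$. Let $\lambda\colon[1,n]\to[1,n]$ extend $\pi$ affinely on each *gap* $]i,i+1[$. A gap is *cyclic* if it belongs to a cycle $G_0,\dots,G_{l-1}$ of distinct gaps, each mapped by $\lambda$ onto the next, with indices modulo $l$.

Suppose $\lambda^l$ reverses $G_0$. For any $f$ and any copy of $\pi$, the loop lemma gives a periodic orbit through the corresponding closed intervals. This orbit avoids their ends, because $f^l$ swaps those. So we may add the midpoints of the $G_j$ to the permutation and renumber. The only new cyclic gaps are the halves of the $G_j$, and their return map is increasing. We may therefore assume that $\lambda^l$ is the identity on $G_0$ for every cycle.

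*The algorithm.* For each cycle, fix a rational piecewise affine increasing homeomorphism $\beta$ of $G_0$ with $\beta(t)>t$. A *test map* is obtained from $\lambda$ by choosing, for each cycle, some $\eta\in\{\mathrm{id},\beta,\beta^{-1}\}$, and replacing $\lambda$ on $G_{l-1}$ by $\eta\circ\lambda$. There are finitely many test maps. Answer "yes" if $\psi(1,\dots,n)$ holds for all of them, which Tarski's method can check.

A negative answer is correct, since test maps are conjugate to self-maps of $[0,1]$ by an increasing affine map. For the converse, let $f$ and $p_1<\dots<p_n$ satisfy the hypothesis. We find a test map $g$ with the following property:

> Every finite $X$ with $Z\subseteq X\subset[1,n]$ has a strictly increasing map $e\colon X\to[0,1]$ such that $e(i)=p_i$ for $i\in Z$, and $f(e(x))=e(g(x))$ whenever $x,g(x)\in X$.

This suffices. If $X$ contains the values of all subterms under an assignment satisfying the matrix of $\psi$ for $g$, then $e$ carries that assignment to one for $f$.

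*Cyclic gaps.* Let $G_j'$ be the open interval between the $p_i$ that corresponds to $G_j$. Send each $v\in G'_{j+1}$ to its least $f$-preimage in $G_j'$. This defines a strictly monotone map $\sigma_j$, with the same direction as $\lambda$ on $G_j$. So $\sigma=\sigma_0\circ\dots\circ\sigma_{l-1}$ is a strictly increasing self-map of $G_0'$.

If $\sigma$ is the identity, choose $\eta=\mathrm{id}$, and let $e$ be any increasing bijection $G_0\to G_0'$.

Otherwise, say $\sigma(y)>y$ for some $y$, the other case being symmetric. Choose $\eta=\beta^{-1}$. For any $t_0\in G_0$, let $e$ map $[t_0,\beta(t_0)[$ increasingly onto $[y,\sigma(y)[$. The rule $e\circ\beta=\sigma\circ e$ extends it to a strictly increasing map on the part of $G_0$ from $t_0$ onwards.

In both cases, put $e=\sigma_j\circ e\circ g$ on $G_j$, where defined, for $j=l-1,\dots,1$. Taking $t_0$ close enough to the left end of $G_0$, we get $f\circ e=e\circ g$ on any prescribed finite subset of the cycle. The choice of $\eta$ does not depend on that subset.

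*The other points.* Call $x$ *free* if its $g$-orbit never meets $Z$ or a cyclic gap. Enlarge $X$ so that it contains the orbit of each of its non-free points up to the first such meeting. Define $e$ on $Z$, and on the points of $X$ in cyclic gaps, as above.

The slopes of $g$ along a free orbit are nonzero integers. Infinitely many have modulus at least $2$, since otherwise the orbit would enter a cyclic gap. For free $x$, let $K(x)$ be the closed interval between consecutive points of the finite set $g^{-k}(Z)$ that contains $x$. It follows that $K(x)$ shrinks to $x$ as $k\to\infty$. Fix $k$ so that $K(x)\cap X=\{x\}$ for every free $x\in X$.

Extend $e$ to $g^{-k}(Z)$ and to the non-free points of $X$, one point at a time. Proceed in order of the number of steps needed to reach $Z$ or a cyclic gap. The nearest treated points $u<x<v$ lie in the closure of the gap containing $x$. So $g(x)$ lies strictly between $g(u)$ and $g(v)$, and all three images are already treated. The intermediate value theorem supplies $e(x)\in\,]e(u),e(v)[$ with $f(e(x))=e(g(x))$.

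For free $x\in X$, let $K'(x)$ be the closed interval between the $e$-images of the ends of $K(x)$. If $g(x)\in X$, then $K'(g(x))$ lies between the $f$-images of the ends of $K'(x)$. It remains to choose each $e(x)$ in the interior of $K'(x)$.

On a periodic orbit of free points contained in $X$, use the loop lemma. The orbit obtained avoids the ends of the intervals. Indeed, $f^k$ maps those ends into the invariant set $e(Z)$, to which they do not belong, so they are not periodic.

Treat the remaining free points backwards along orbits. If $g(x)\notin X$, choose $e(x)$ arbitrarily in the interior of $K'(x)$. Otherwise, choose a preimage of $e(g(x))$ in that interior. ∎

## 5 Related Work and Conclusions

### 5.1 Related literature and complexity issues

The closest earlier work is that of Friedman and Seress [8, 9], surveyed in [6]. The language, the notion of a separated sentence and the decidable cases in Theorem 3.4 are theirs. Their negative result needs three quantifier alternations. Theorem 3.3 needs one, and Theorems 3.1 and 3.2 need only an implication between two existential sentences.

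Other decision problems about real functions are studied in [5] and by Ratschan [14], in languages that contain arithmetic. Our reductions use no arithmetic and no derivatives. Since $\mathrm{Ex}(P)$ comes from a conjunction of literals $x<y$ and $y=f(x)$, Theorem 3.2 also limits the possible extensions of $\mathit{RDF}^+$ [4]. Satisfiability of such conjunctions by a $C^1$ function becomes undecidable if one adds a single condition "$f$ does not exhibit $Q$", with $Q$ part of the input.

Forcing between periodic orbits was analysed by Baldwin [3], and forcing between patterns with a total map by Misiurewicz and Nitecki [13]; see also [1]. The piecewise affine models and covering arguments of Sec. 4 come from that literature. Theorem 4.1 adapts them to arbitrary existential conclusions.

Two further devices are borrowed. Recurrent computations are a standard source of $\Sigma^1_1$-hardness [2]; here recurrence is enforced by continuity. The use of $m$ blocks sliding along $2m-1$ blocks to remove a disjunction follows the treatment of tree patterns by Miklau and Suciu [11]. On the line, blocks could be skipped, and the anchor and the word (2) serve to prevent this.

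### 5.2 Conclusions and follow-up work

For continuous functions on $\mathbb R$, the decidable levels found by Friedman and Seress are the only ones. The boundary is abrupt: $\Sigma_1$ and $\Pi_1$ sentences are each decidable, while the validity of a disjunction of one of each is not even arithmetical.

Three finer questions are left open.

1. With nested terms, the sentences of Theorem 3.1 need only two universal variables, because $P_0$ consists of two orbit segments. Is validity decidable with one universal variable?
2. What is the exact degree of unsolvability of the separated $\Sigma_2$ level?
3. Theorem 3.1a applies to polynomials and to analytic functions, but the proof of Theorem 3.2 uses constant pieces. Is forcing of a single pattern undecidable over those classes too?
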